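# A Short Proof that Substitutable Plane Graph Languages Are Learnable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eyraud, Janodet, Oates and Papadopoulos showed that the substitutable languages of plane graph grammars are identifiable in the limit from positive data. Their proof, like the shorter ones known for strings, establishes that interchangeability is a congruence and then propagates it up derivation trees. In this paper, we give a proof that needs neither step. We follow a derivation forwards while keeping one graph of the target language that completes the current sentential form. Each rule changes this graph by a single exchange. The converse inclusion is a renaming of non-terminals. The class of languages, the learner and the guarantees on time and data are those of the original result. We also make explicit a tie-breaking convention for the characteristic sample, and show that arbitrary tie-breaking can fail.

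**Keywords:** Grammatical inference, substitutability, plane graph grammars, characteristic samples.

## 1. Introduction

Few classes of graph grammars are known to be learnable from positive examples in the paradigm of E. M. Gold [5]. One of them is due to R. Eyraud, J.-C. Janodet, T. Oates and F. Papadopoulos [4], following a preliminary study [3]. Their grammars rewrite the faces of a plane graph, and their learner adapts that of A. Clark and R. Eyraud for substitutable string languages [1]. More recently, T. Shoudai *et al.* [9] have learned another kind of graph grammar, with the help of membership queries.

The main result of [4], Theorem 5.13, says that one well-chosen example per rule forces the learner to output the target language. The difficult part is to exclude overgeneralization. For this, [4] shows that substitutability respects isomorphism (Lemma 5.4) and concatenation (Lemma 5.6). It then decomposes derivations to show that everything derived from a non-terminal is substitutable for the patterns that name it (Lemma 5.10). A second induction gives the other inclusion (Lemma 5.12, using Lemma 2.10).

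The shortest earlier argument that we know is that of R. Yoshinaka, for strings [10] and for general many-sorted signatures [11]. T. Kuriyama gives a recent account for strings [7, Theorem 4.2]. There, each target rule is simulated directly, with the help of unit rules. Overgeneralization is still excluded by the syntactic congruence and an induction on derivation trees, with one case for each kind of rule.

We replace this part by a weaker invariant: *every sentential form has at least one completion in the target language, using patterns from the classes that label its faces*. It is preserved by one exchange, whatever the rule. No congruence is needed, no derivation is decomposed, and nothing has to be proved about the graphs derived from individual non-terminals.

The other ingredients are borrowed. The learner and the sample come from [1, 4], and the rule-by-rule simulation from [10, 11]. Marking a boundary vertex is the planar form of the ordered interfaces of hyperedge replacement [2], also used in [9]. The closest precedent we know for our invariant is the reduction system of [1], which treats observed substitutions as rewriting steps.

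Sections 2 and 3 fix the notation for graphs and grammars. Section 4 contains the learner and the whole proof, which uses no lemma of [4]. Section 5 discusses the argument, and Appendix A shows why ties in the sample need care.

## 2. On plane graphs with roots

Plane graphs are connected, and are taken up to isomorphisms that preserve the oriented face boundaries and the outer face. We allow parallel edges, so the simple graphs of [4] are a special case. The *size* $|G|$ is twice the number of edges, and the size of a set of graphs is the sum of their sizes. A *language* is a set of plane graphs.

**Definition 2.1. (Disc)**
A *disc* is a plane graph whose outer face is bounded by a cycle, with a marked vertex on this cycle, its *root*. The length of the cycle is its *perimeter*. When we say that a disc belongs to a language or a sample, its root is ignored.

**Definition 2.2. (Holes and filling)**
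A *hole* is a distinguished inner face bounded by a cycle, with a root on this cycle. A *context* is a plane graph with one hole. If $F$ has $m$ holes and $H_1,\dots,H_m$ are discs of matching perimeters, then $F[H_1,\dots,H_m]$ is obtained by placing $H_i$ in the $i$-th hole. The two cycles are identified counterclockwise, starting from their roots.

The roots determine the gluing, so the result depends only on the rooted isomorphism types of the pieces. Filling a hole replaces one face and leaves all the others unchanged. Hence distinct holes may be filled in any order. Likewise, if $D$ is a context and $R$ is a disc with $m$ holes, then

$$D\big[R[H_1,\dots,H_m]\big]=\big(D[R]\big)[H_1,\dots,H_m],\tag{1}$$

since both sides consist of the same faces glued along the same edges.

A disc $H$ *occurs* in $G$ if $G=C[H]$ for some context $C$. In other words, $H$ is a rooted cycle of $G$ together with everything inside it. A bare cycle is a context, so every disc occurs in itself.

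Apart from their roots, these discs are the *patterns* of [4]. Indeed, a pattern is a plane graph whose inner faces are connected in the dual. The edges of its outer face therefore form a minimal cut of the dual, that is, a cycle.

## 3. The grammars

**Definition 3.1. (Plane graph grammar)**
A *tile* is a disc that either has a single inner face and no hole, or consists of a cycle cut into two holes by a path.

A *plane graph grammar* (PGG) has finitely many ranked non-terminals, some of which are *axioms*, and finitely many rules
$$N\to R[N_1,\dots,N_m].$$
Here $R$ is a tile with $m\in\{0,2\}$ holes. The perimeter of $R$ is the rank of $N$, and the perimeter of its $i$-th hole is the rank of $N_i$. The size of the grammar is the sum of the sizes of the tiles in its rules.

The cases $m=0$ and $m=2$ are the lexical rules and the productions of [4], a root being the first vertex of a gadget. As in [4], productions are taken in binary form. Nothing is lost: a longer production is by definition a left-to-right concatenation, and it becomes binary when each prefix is given a new non-terminal.

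**Definition 3.2. (Derivation)**
A *sentential form* is a plane graph whose holes are labeled with non-terminals of matching ranks. Applying the rule above fills a hole labeled $N$ with $R$, and labels the new holes $N_1,\dots,N_m$. A derivation *from* $N$ starts with a bare rooted cycle, whose inner face is a hole with the same root and the label $N$. The language $L(\mathcal G)$ consists of the graphs without holes derived from axioms.

We assume that target grammars are *reduced*: every non-terminal is used in the derivation of some graph of the language. The others can be deleted.

## 4. Learning substitutable languages

### 4.1. Substitutability

**Definition 4.1. (Substitutable language)**
A language $L$ is *substitutable* if, for all contexts $C,D$ and discs $H,H'$,
$$C[H],\ C[H'],\ D[H']\in L\quad\Longrightarrow\quad D[H]\in L.$$

In [4, Definitions 5.3 and 5.5], a shared context matches the outer vertices of two patterns, and the gluings into any other context must respect this matching. Putting the roots at matched vertices expresses that requirement. Thus every language that is substitutable in the sense of [4] satisfies Definition 4.1.

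### 4.2. The learner

Let $LS$ be a finite sample. Two discs $H,H'$ are *linked* if $C[H],C[H']\in LS$ for some context $C$. For a disc $H$ that occurs in a graph of $LS$, its *class* $\langle H\rangle$ is the set of discs joined to it by a chain of links. Their common perimeter is the rank of the class.

> **Algorithm 1**
>
> **Input:** a finite sample $LS$.
>
> **Output:** the PGG $\mathcal G(LS)$ that has
>
> - the classes as non-terminals;
> - the axiom $\langle G\rangle$ for each disc $G\in LS$;
> - the rule $\langle H\rangle\to R[\langle H_1\rangle,\dots,\langle H_m\rangle]$ whenever $R$ is a tile and $H=R[H_1,\dots,H_m]$ occurs in a graph of $LS$.

We say that this rule is *read from* $H=R[H_1,\dots,H_m]$. This is Algorithm 3 of [4], with roots to specify the first vertices of gadgets, which the original pseudo-code leaves open. Remark 4.7 returns to the unrooted non-terminals of [4].

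### 4.3. Identification in the limit

**Definition 4.2. (Set-driven identification [4])**
A learner *identifies* a class of languages if every language $L$ of the class has a finite *characteristic sample* $CS\subseteq L$: on each finite $LS$ with $CS\subseteq LS\subseteq L$, the learner returns a grammar for $L$.

#### 4.3.1. Time complexity

As in [4], polynomial time is claimed for languages of *polynomial rank*. This means that, for some polynomial $q$ and all $n$ and $k$, a graph of the language of size at most $n$ has at most $q(n)$ patterns of perimeter $k$.

**Proposition 4.3.** On samples of a language of polynomial rank, Algorithm 1 runs in time polynomial in $n=|LS|$.

**Proof:**
The image of a directed edge under an isomorphism determines the images of its reverse and of its successor around its face, hence of all edges, as observed in [6]. So discs and contexts can be compared in polynomial time. For the same reason, a pattern occurs at most $n$ times in a sample graph. The sample therefore has $c\le n^3q(n)$ cycles.

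The cycles of a graph can be listed in time polynomial in its size and their number [8]. This gives the at most $nc$ decompositions $C[H]$ of sample graphs. Comparing them in pairs gives the links, and a graph search gives the classes. The rules are found by inspecting each rooted cycle and each triple of rooted cycles. □

#### 4.3.2. Proof that the hypothesis is not too large

**Theorem 4.4.** If $L$ is substitutable and $LS\subseteq L$, then $L(\mathcal G(LS))\subseteq L$.

**Proof:**
A *witness* of a sentential form is a graph of $L$ obtained by filling each hole with some member of the class that labels it. We show that every form derived from an axiom has a witness. The initial form of an axiom $\langle G\rangle$, with $G\in LS$, has the witness $G$.

Suppose that $F$ has a witness, and apply to a hole $h$ of $F$ the rule read from $H=R[H_1,\dots,H_m]$. Write the witness as $D[H']$, where $H'\in\langle H\rangle$ is the disc that fills $h$. Definition 4.1, applied along a chain of links from $H'$ to $H$, gives
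$$D[H]=D\big[R[H_1,\dots,H_m]\big]\in L.$$
By (1), this graph is a witness of the new form.

A form without holes can have no witness other than itself, so it belongs to $L$. □

#### 4.3.3. Proof that the hypothesis is large enough

**Construction of a characteristic sample.** Let $\mathcal G_*$ be a target grammar. For each non-terminal $N$, let $G(N)$ be a smallest disc without holes derived from $N$. Let $C(N)$ be a smallest context that is derivable from an axiom with its hole labeled $N$. For a rule $\rho:N\to R[N_1,\dots,N_m]$, put $G(\rho)=R[G(N_1),\dots,G(N_m)]$. The sample of [4] is
$$CS(\mathcal G_*)=\{\,C(N)[G(\rho)] : \rho\text{ is a rule with left-hand side }N\,\}.$$
It is contained in $L(\mathcal G_*)$: derive $C(N)$, apply $\rho$, and derive each $G(N_i)$ inside its hole.

The choice among equally small discs is left open in [4]. We break ties so that

$$\text{each }G(N)\text{ equals }G(\rho)\text{ for some rule }\rho\text{ with left-hand side }N.\tag{2}$$

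To do so, treat the non-terminals by increasing size of their smallest discs. Let $\rho:N\to R[N_1,\dots,N_m]$ start a derivation of a smallest disc from $N$. Each later step takes place inside a hole of $R$. So that disc is $R[H_1,\dots,H_m]$, where each $H_i$ is strictly smaller and is derived from $N_i$. The $G(N_i)$ have thus already been chosen, and $G(\rho)$ is no larger than that disc. Take $G(N)=G(\rho)$.

**Convergence.** The target grammar now reappears inside the hypothesis.

**Lemma 4.5.** If $CS(\mathcal G_*)\subseteq LS$, then $L(\mathcal G_*)\subseteq L(\mathcal G(LS))$.

**Proof:**
Let $\rho:N\to R[N_1,\dots,N_m]$ be a target rule. The sample contains $C(N)[G(\rho)]$ and, by (2), $C(N)[G(N)]$. Hence $\langle G(\rho)\rangle=\langle G(N)\rangle$, and the rule read from $G(\rho)$ is
$$\langle G(N)\rangle\to R[\langle G(N_1)\rangle,\dots,\langle G(N_m)\rangle].$$
If $N$ is an axiom, then $C(N)$ is a bare cycle, so $G(N)\in LS$ and $\langle G(N)\rangle$ is an axiom. Renaming each $N$ as $\langle G(N)\rangle$ therefore turns every derivation from an axiom of $\mathcal G_*$ into one from an axiom of $\mathcal G(LS)$. □

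**Theorem 4.6.** Let $\mathcal G_*$ be a reduced PGG whose language $L$ is substitutable.

1. For every finite $LS$ with $CS(\mathcal G_*)\subseteq LS\subseteq L$, Algorithm 1 returns a grammar for $L$. It runs in polynomial time if $L$ has polynomial rank.
2. Suppose that $\mathcal G_*$ has $p$ rules, $\nu$ non-terminals and thickness $\tau=\max_N|G(N)|$. Then $CS(\mathcal G_*)$ has at most $p$ graphs, and its size is at most $p(\nu+2)\tau+|\mathcal G_*|$.

**Proof:**
The first item combines Theorem 4.4, Lemma 4.5 and Proposition 4.3.

For the second, $N$ is reached from an axiom by a chain of fewer than $\nu$ productions. Apply them, each time filling the other hole with the disc $G(M)$ of its label $M$. Every edge of the resulting context lies on the initial cycle or in one of these discs, so $|C(N)|\le\nu\tau$. A rule $\rho$ with tile $R$ has $|G(\rho)|\le|R|+2\tau$. Summing over the rules gives the bound. □

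**Remark 4.7. (Unrooted classes)**
Algorithm 3 of [4] has one non-terminal per *unrooted* class. Moving the roots of two linked discs and of their context by one step keeps them linked. So the classes lying over a given unrooted class are the rotations of one another. Keep any one of them, and delete the others with the rules that mention them. The result is the grammar of Algorithm 3, with gadgets starting at every vertex that puts their pattern in the kept class.

Theorem 4.6 holds for this grammar too. Deleting rules preserves Theorem 4.4. For Lemma 4.5, shift the root of each target non-terminal $N$, by the same amount wherever $N$ appears in the rules, so that $\langle G(N)\rangle$ is a kept class. This changes neither $L(\mathcal G_*)$ nor $CS(\mathcal G_*)$, and the renaming then uses only kept classes.

## 5. Discussion

Each hypothesis on the target is used in one half of the proof. Theorem 4.4 uses substitutability, but needs no grammar for $L$ and does not depend on the shape of the tiles. Lemma 4.5 uses the grammar, but not substitutability. Convention (2) serves only to put the graphs $C(N)[G(N)]$ in the sample. With arbitrary ties, the same proof works once these $\nu$ graphs are added.

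The proof also applies to every subgrammar of $\mathcal G(LS)$ that retains the renamed target. In particular, if a bound $r$ on the ranks of the target non-terminals is known, the learner may ignore all cycles longer than $r$. It then runs in time $|LS|^{O(r)}$, without the assumption of polynomial rank.

## References

[1] Clark A, Eyraud R. Polynomial Identification in the Limit of Substitutable Context-free Languages. Journal of Machine Learning Research, 2007;8:1725–1745.

[2] Drewes F, Kreowski HJ, Habel A. Hyperedge Replacement Graph Grammars. In: Handbook of Graph Grammars and Computing by Graph Transformation, vol. 1, World Scientific, 1997, pp. 95–162.

[3] Eyraud R, Janodet JC, Oates T. Learning Substitutable Binary Plane Graph Grammars. In: Proc. ICGI'12, PMLR 21, 2012, pp. 114–128.

[4] Eyraud R, Janodet JC, Oates T, Papadopoulos F. Designing and Learning Substitutable Plane Graph Grammars. Fundamenta Informaticae, 2016;146:403–430.

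[5] Gold EM. Language Identification in the Limit. Information and Control, 1967;10(5):447–474.

[6] de la Higuera C, Janodet JC, Samuel E, Damiand G, Solnon C. Polynomial Algorithms for Open Plane Graph and Subgraph Isomorphisms. Theoretical Computer Science, 2013;498:76–99.

[7] Kuriyama T. Distributional Learning of Context-Free Languages under Fixed Finite-Semigroup Typing. arXiv:1409.6247, revised version.

[8] Read RC, Tarjan RE. Bounds on Backtrack Algorithms for Listing Cycles, Paths, and Spanning Trees. Networks, 1975;5(3):237–252.

[9] Shoudai T, Matsumoto S, Suzuki Y, Uchida T. Distributional Learning of Graph Languages Generated by Fixed-Interface Clause Systems. arXiv:2604.26333, 2026.

[10] Yoshinaka R. Identification in the Limit of k,l-Substitutable Context-Free Languages. In: Proc. ICGI'08, LNAI 5278, 2008, pp. 266–279.

[11] Yoshinaka R. General Perspective on Distributionally Learnable Classes. In: Proc. 14th Meeting on the Mathematics of Language, 2015, pp. 87–98.

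## A. Ties cannot be broken arbitrarily

This appendix is not needed for the proof. It shows that Theorem 5.13 of [4] must be read with some convention such as (2).

Let $a,a',b,b',y$ be unit squares, and let $e$ be a rectangle of width 2 and height 1, bounded by a 6-cycle. Inside each, attach a pendant tree to the lower left corner. Use four distinct rooted plane trees with three edges for $a,a',b,b'$, and trees with 100 edges for $y$ and $e$. A word denotes the horizontal strip of its letters. Consider the grammar with axioms $S,T$ and rules
$$S\to NN,\quad T\to YN,\quad N\to AB\mid e,\quad A\to a\mid a',\quad B\to b\mid b',\quad Y\to y.$$
Writing $A=\{a,a'\}$, $B=\{b,b'\}$ and $W=AB\cup\{e\}$, its language is $L=WW\cup yW$.

The discs occurring in a strip are its factors, and the trees fix their orientation. Consider the discs that a given context completes to a graph of $L$, if there are any.

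- For a bare cycle, they form $WW$ or $yW$, with all possible roots.
- For any other context, they form one of $WA$, $BW$, $W$, $BA$, $yA$, $A$, $B$, $\{y\}$, with the root at a position fixed by the context.

These ten sets of words are pairwise disjoint. Two contexts that accept a common disc therefore accept the same discs, so $L$ is substitutable.

Writing $\square$ for a hole, the following choices all have minimum size:
$$G(A)=a,\qquad G(B)=b,\qquad G(N)=a'b',\qquad G(Y)=y,$$
$$C(A)=\square\,bab,\qquad C(B)=a\,\square\,ab,\qquad C(N)=\square\,ab,\qquad C(Y)=\square\,a'b'.$$
They violate (2), and give the sample
$$\{\,a'b'a'b',\ ya'b',\ abab,\ eab,\ a'bab,\ ab'ab\,\}.$$

On this sample, the only axiom of rank 8 consists of the rootings of $ya'b'$. Its rules split it into $y$ and $a'b'$, or into $ya'$ and $b'$. Neither $a'b'$ nor $ya'$ is linked to a different word, so their classes have no lexical rule. Every generated graph of perimeter 8 thus has at least three inner faces, however the first vertices of gadgets are chosen. Hence the graph $ye\in L$, which has perimeter 8 and two inner faces, is not generated.
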